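# On Conditions for Optimality of the Wiener and Kalman Filters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Can the Wiener filter be the best of all estimators when source and noise are not Gaussian? In finite dimensions, every pair of covariance matrices is realized by a non-Gaussian "matching" pair whose mean square optimal estimator is linear. We show that this freedom disappears for random processes. Let source and noise be independent and stationary, with positive spectral densities, and let one of them be regular (for instance, strongly mixing or a function of an i.i.d. sequence). If the signal to noise ratio (SNR) is not constant on any set of frequencies of positive measure, then the Wiener filter is optimal if and only if both processes are Gaussian. The condition on the SNR is exact. For rational spectra ergodicity can replace regularity, but it cannot be dropped. We then prove a converse for causal estimation: with memoryless noise and an arbitrary source with memory, the optimal filter is linear only if source and noise are Gaussian. This gives a converse to the optimality of the Kalman filter. With colored noise there are causal exceptions, which we determine for minimum phase linear processes. No moments beyond the second are assumed.

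## I. Introduction

A source with memory is observed in independent additive noise and is to be estimated with the least mean square error (MSE). The standard tools are the Wiener filter and the Kalman filter. Both are the best linear estimators for any distributions, and both are the best of all estimators for Gaussian distributions. This paper asks for the converse: for which source and noise processes is nothing lost by filtering linearly?

The question matters because these filters are routinely applied to signals that are known not to be Gaussian. A large class of non-Gaussian processes with linear optimal filters would justify the practice, and the finite dimensional theory suggests that such a class might exist.

That theory goes back to the study of linear regression in [1], [2]. Akyol, Viswanatha and Rose [3] showed that a scalar source and noise at SNR $\gamma$ have a linear optimal estimator when their characteristic functions satisfy the matching condition $F_X=F_Z^\gamma$. They studied existence and uniqueness of matching pairs, and found that a pair which remains matched after the noise is rescaled is Gaussian. For vectors, they obtained a matching condition in the basis that diagonalizes both covariance matrices, and observed that coordinates with different SNRs must be independent. Those coordinates can be, for example, Poisson, so no choice of covariance matrices forces Gaussianity. Later work treats several independent measurements of one source [4], other $L_p$ losses in Gaussian noise [5], [6], and stable vectors [7]. For processes, the question was raised by Balakrishnan [8], who gave conditions on characteristic functions and paid particular attention to Gaussian noise. Linearity of the best predictor of a single linear process is a related but different problem [9]. We know of no earlier converse that covers general non-Gaussian source and noise processes.

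We present four results. First, a stationary channel whose SNR varies with frequency operates at a continuum of SNR values at once, and we show that this forces Gaussianity (Theorem 1). Non-Gaussian behavior can survive only on frequency bands where the SNR is exactly flat, and there the matching condition of [3] reappears (Theorem 2). Second, for i.i.d. non-Gaussian noise we bound the loss of the Wiener filter from below, uniformly over all sources with a given autocorrelation (Theorem 3). Third, we prove the converse for causal filtering in memoryless noise, with no model for the source and no stationarity (Theorem 4). Fourth, we show that causal filtering in colored noise behaves differently, and we find its exceptional cases for linear processes (Theorem 5).

Several ideas are borrowed. The use of symmetry of second derivatives in Lemma 2 extends the vector argument of [3]. The ergodic case of Lemma 4 follows the method of Foiaş and Strătilă [10], and is a version of a theorem of Zsidó presented in [11]. The regular case uses martingale approximation, as in [12]. Truncated exponential weights like those of Appendix B are used for convolution tails in [13].

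Section II reviews optimal and linear filtering. Section III contains the main result and Section IV its implications. Section V treats causal estimation, Section VI treats vector processes and random fields, and Section VII concludes.

## II. Review of Optimal and Linear Filtering

### A. Preliminaries and Notation

We observe $Y_t=X_t+Z_t$, $t\in\mathbb Z$. Until Section V, the source $X$ and the noise $Z$ are independent, real, zero mean, strictly stationary processes of finite variance. They have autocorrelations $R_X,R_Z$ and spectral densities $S_X,S_Z$ on $[-\pi,\pi]$, of which we fix even Borel versions. Where $S_Y=S_X+S_Z$ is positive, the SNR and the Wiener gain are

$$\gamma(\omega)=\frac{S_X(\omega)}{S_Z(\omega)}\in[0,\infty],\qquad k(\omega)=\frac{S_X(\omega)}{S_Y(\omega)}\in[0,1].$$

Let $H$ be the real Hilbert space of complex functions with $u(-\omega)=\overline{u(\omega)}$ and

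$$\|u\|^2=\frac1{2\pi}\int|u|^2S_Y\,d\omega<\infty .$$

The functions $e_t(\omega)=e^{it\omega}$ span a dense subspace. The map $e_t\mapsto X_t$ extends to a bounded linear map $u\mapsto X(u)$, the output of the filter $u$, and likewise for $Z$ and $Y$. Let $K$ denote multiplication by $k$. Then

$$\mathbb E\{Y(u)Y(v)\}=\langle u,v\rangle,\qquad \mathbb E\{X(u)X(v)\}=\langle Ku,v\rangle .$$

For a Borel set $J\subset[0,1]$, the spectral projection $P_J$ of $K$ is multiplication by the indicator of $\{k\in J\}$.

The Wiener estimate of $X_t$ is $Y(Ke_t)$. We call the Wiener filter *optimal* if this estimate equals $\mathbb E\{X_t\mid Y\}$, where $Y$ stands for the whole observed sequence.

The characteristic functional of $X$ is $F_X(v)=\mathbb E\{e^{iX(v)}\}$, and $F_Y=F_XF_Z$. On a ball about the origin that is free of zeros, $\psi_X,\psi_Z,\psi_Y$ denote the continuous logarithms that vanish at the origin. We write $\partial_u$ for the derivative in direction $u$. Since variances are finite, these functionals are twice continuously differentiable on finite dimensional affine subspaces, and their first and second derivatives are bounded linear and bilinear forms on $H$.

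### B. The Matching Equation

**Lemma 1.** The Wiener filter is optimal if and only if

$$F_Z(v)\,\partial_{(I-K)u}F_X(v)=F_X(v)\,\partial_{Ku}F_Z(v)\qquad\text{for all }u,v\in H. \tag{1}$$

*Proof:* The variables $e^{iY(v)}$ span a dense subspace of the square integrable functions of $Y$. Optimality is therefore equivalent to $\mathbb E\{[X(u)-Y(Ku)]e^{iY(v)}\}=0$ for all $u,v$. Write $X(u)-Y(Ku)=X((I-K)u)-Z(Ku)$ and use the independence of $X$ and $Z$. ∎

### C. Bands and Dependence Assumptions

For $0<c<\infty$, the set $\{\gamma=c\}$ is a *flat band* if it has positive Lebesgue measure. There are at most countably many flat bands. We call $\{\gamma=\infty\}$ the *source-only band* and $\{\gamma=0\}$ the *noise-only band*. The rest of $\{S_Y>0\}$ is the *nonflat band* $\Omega_*$, and $H_*$ is the subspace of functions supported on it.

The *component* of $X$ on a band $\Omega$ is the process $X(1_\Omega e_t)$. The components on $\Omega_*$ are denoted $X^*$ and $Z^*$.

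A process is *regular* if it is a time-invariant measurable function, possibly noncausal, of a stationary process $W$ whose tail field $\bigcap_t\sigma(W_s:s\le t)$ is trivial. This includes all strongly mixing processes and all functions of i.i.d. sequences. We use either of two assumptions.

- **(A)** At least one of $X,Z$ is regular.
- **(B)** At least one of $X,Z$ is ergodic, and $\gamma$ takes each value at most countably many times on $\Omega_*$.

## III. Conditions for Optimality of the Wiener Filter

### A. Main Result

**Theorem 1.** Assume (A) or (B).

(a) If the Wiener filter is optimal, then $X^*$ and $Z^*$ are Gaussian processes.

(b) Suppose there is no flat band. Then the Wiener filter is optimal if and only if $X^*$ and $Z^*$ are Gaussian, $X^*$ is independent of $X-X^*$, and $Z^*$ is independent of $Z-Z^*$.

In particular, if $S_X,S_Z>0$ a.e. and there is no flat band, then the Wiener filter is optimal if and only if $X$ and $Z$ are both Gaussian.

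The proof has three steps. Optimality makes different SNR levels independent near the origin of $H$. On the nonflat band the characteristic functionals have no zeros, so this independence is global. Finally, (A) or (B) prevents any single SNR level from making a non-negligible contribution.

### B. Independence Across SNR Levels

**Lemma 2.** Assume (1). Let $H'$ be $H$ or $H_*$, and suppose $F_Y$ has no zeros in the ball $\{v\in H':\|v\|<r\}$, where $r\le\infty$. Then for every $v$ in this ball and every $P=P_J$,

$$\psi_X(v)=\psi_X(Pv)+\psi_X(v-Pv),$$

and the same holds for $\psi_Z$ and $\psi_Y$.

*Proof:* On the ball, (1) reads $\partial_u\psi_X=\partial_{Ku}\psi_Y$. Let $B_X,B_Y$ be the second derivatives of $\psi_X,\psi_Y$ at a point of the ball, viewed as bilinear forms on $H'$. Differentiating in direction $w$ gives

$$B_X(u,w)=B_Y(Ku,w).$$

Both forms are symmetric, so $B_Y(Ku,w)=B_Y(u,Kw)$. The real and imaginary parts of $B_Y$ are thus represented by bounded operators that commute with $K$, and hence with $P$. It follows that $B_Y(Pu,(I-P)w)=0$. Since $KP=PK$, the same is true of $B_X$.

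The points $sPv+s'(I-P)v$ with $0\le s,s'\le1$ lie in the ball, and the mixed derivatives of $\psi_X$ and $\psi_Y$ in $s,s'$ vanish there. Integration over the unit square gives the claim for $\psi_X$ and $\psi_Y$, and therefore for $\psi_Z=\psi_Y-\psi_X$. ∎

**Lemma 3.** Assume (1). Then $F_Y$ has no zeros in $H_*$. For disjoint Borel sets $J_1,\dots,J_n$, the families $\{Z(v):v\in P_{J_j}H_*\}$, $1\le j\le n$, are independent. The same holds for $X$.

*Proof:* Since $|1-F_Y(v)|\le\|v\|^2/2$, we have

$$|F_Y(v)|\ge e^{-\|v\|^2}\qquad\text{for }\|v\|\le1 .$$

Let $r\ge1$ be the radius of the largest zero-free open ball about the origin in $H_*$, and suppose $r<\infty$.

Take $v$ in this ball. The measure $J\mapsto\|P_Jv\|^2$ has no atoms, because $\Omega_*$ contains no flat band. So $v$ is a finite sum of orthogonal pieces $v_j=P_{J_j}v$ of norm at most one. By Lemma 2,

$$|F_Y(v)|=\prod_j|F_Y(v_j)|\ge e^{-\|v\|^2}\ge e^{-r^2}.$$

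As $|F_Y(v)-F_Y(w)|\le\|v-w\|$, the ball of radius $r+e^{-r^2}$ is also free of zeros. This is a contradiction, so $r=\infty$.

Lemma 2 now gives $F_Z(\sum_jv_j)=\prod_jF_Z(v_j)$ for all $v_j\in P_{J_j}H_*$, which is the asserted independence. The same applies to $X$. ∎

Let $P_{n,j}$ denote $P_J$ for $J=((j-1)2^{-n},j2^{-n}]$, $1\le j\le 2^n$.

**Lemma 4.** Assume (1), and assume that (A) or (B) holds with $Z$ as the regular or ergodic process. Then for every $v\in H_*$,

$$\max_j|Z(P_{n,j}v)|\to0\quad\text{in probability as }n\to\infty. \tag{2}$$

*Proof:* See Appendix A. ∎

### C. Proof of Theorem 1

The problem is symmetric in $X$ and $Z$, so we may take $Z$ to be the regular or ergodic process.

(a) We use the classical normal convergence criterion [14, Ch. 5]. It states that if a random variable is, for each $n$, a sum of independent terms whose largest modulus tends to zero in probability, then it is Gaussian. By Lemmas 3 and 4, this applies to $Z(v)=\sum_jZ(P_{n,j}v)$ for every $v\in H_*$. Hence $Z^*$ is Gaussian, and $\psi_Z(v)=-\frac12\langle(I-K)v,v\rangle$ on $H_*$.

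For $u,v\in H_*$, equation (1) now gives

$$\partial_{(I-K)u}\psi_X(v)=-\langle(I-K)v,Ku\rangle=-\langle Kv,(I-K)u\rangle .$$

Since $0<k<1$ on $\Omega_*$, the subspace $(I-K)H_*$ is dense in $H_*$. Thus $\partial_w\psi_X(v)=-\langle Kv,w\rangle$ for all $w\in H_*$. So $\psi_X(v)=-\frac12\langle Kv,v\rangle$, and $X^*$ is Gaussian.

(b) With no flat band, $Z-Z^*$ is the component of $Z$ on the noise-only band. Suppose the filter is optimal. Let $u,v\in H_*$, and let $w$ be supported on the noise-only band, so that $X(w)=0$. Evaluate (1) at $v+w$ and use the Gaussian form of $F_X(v)$:

$$\partial_{Ku}F_Z(v+w)=-\langle(I-K)v,Ku\rangle\,F_Z(v+w).$$

Since $KH_*$ is dense in $H_*$, we may replace $Ku$ by any element of $H_*$. Hence

$$\frac{d}{ds}F_Z(sv+w)=-s\langle(I-K)v,v\rangle\,F_Z(sv+w).$$

Solving gives $F_Z(v+w)=F_Z(v)F_Z(w)$, which is the independence of $Z^*$ and $Z-Z^*$. The argument for $X$ is the same.

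Conversely, observing $Y$ is equivalent to observing the three processes $X^*+Z^*$, $X-X^*$ and $Z-Z^*$, which are obtained from $Y$ by linear filtering. Under the stated conditions, the last two are independent of the Gaussian pair $(X^*,Z^*)$. Therefore

$$\mathbb E\{X_t\mid Y\}=(X_t-X_t^*)+\mathbb E\{X_t^*\mid X^*+Z^*\},$$

which is linear in $Y$. ∎

### D. Flat Bands

On a flat band the characteristic functionals may vanish, and (1) gives little information beyond their zeros. When there are no zeros, we obtain a complete description.

**Theorem 2.** Assume (A) or (B), and suppose $F_Y$ has no zeros in $H$. The Wiener filter is optimal if and only if the following three conditions hold.

(i) The components of $X$ on the different bands are mutually independent, and so are those of $Z$.

(ii) $X^*$ and $Z^*$ are Gaussian.

(iii) For each flat band $\{\gamma=c\}$, we have $F_X(v)=F_Z^{\,c}(v)$ for all $v$ supported on that band.

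*Proof:* Suppose the filter is optimal. Each band has the form $\{k\in J\}$, so Lemma 2 with $H'=H$ and $r=\infty$ gives (i). Theorem 1 gives (ii). On the band $\{\gamma=c\}$, the operator $K$ is the scalar $c/(1+c)$, so (1) reads $\partial_u\psi_X=c\,\partial_u\psi_Z$. This gives (iii).

Conversely, it suffices to check (1) for $u$ supported on a single band. By (i), we may then take $v$ supported on the same band. The equation holds by (ii) on the nonflat band and by (iii) on a flat band. On the two remaining bands both sides are zero. ∎

## IV. Implications of the Optimality Conditions

We first identify exactly which spectra force Gaussianity.

**Corollary 1.** Let $S_X,S_Z$ be even, integrable and positive a.e. There exist regular processes with these spectral densities, not both Gaussian, for which the Wiener filter is optimal, if and only if there is a flat band.

*Proof:* Necessity follows from Theorem 1. Suppose $\Omega=\{\gamma=c\}$ is a flat band. Take independent i.i.d. sequences of centered Poisson variables, with parameter $c$ for the source and parameter $1$ for the noise. Pass both through the filter $1_\Omega\sqrt{S_Z}$. Then add independent Gaussian processes with spectral densities $S_X(1-1_\Omega)$ and $S_Z(1-1_\Omega)$, respectively.

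The resulting processes have the required spectra. They are functions of i.i.d. sequences, hence regular. Their fourth cumulants are positive, so they are not Gaussian. Their characteristic functionals have no zeros and satisfy (i)–(iii) of Theorem 2. ∎

**Corollary 2.** Let $S_X,S_Z$ be rational (or real analytic on the circle) and not proportional, with neither identically zero. If $X$ or $Z$ is ergodic, then the Wiener filter is optimal if and only if both are Gaussian.

*Proof:* The functions $S_X$, $S_Z$ and $S_X-cS_Z$ each have finitely many zeros. So (B) holds and there is no flat band. ∎

**Example 1.** Ergodicity cannot be dropped, for any pair of nonzero spectra. Let the frequencies $\omega_j$ form a Poisson process on $(0,\pi)$ with intensity $S_X(\omega)/\pi$. Let the phases $\phi_j$ be independent and uniform, and set

$$X_t=\sqrt2\sum_j\cos(\omega_jt+\phi_j).$$

This process is stationary and has spectral density $S_X$. It is not Gaussian, since it vanishes identically with positive probability. Construct $Z$ independently in the same way from $S_Z$.

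The observation reveals all the tones. Given $Y$, a tone of frequency $\omega$ belongs to the source with probability $k(\omega)$. The conditional mean therefore multiplies each tone by $k(\omega)$, which is exactly what the Wiener filter does.

When the noise is i.i.d., the loss of the Wiener filter can be bounded explicitly. Let $\Delta$ be its MSE minus the minimum MSE.

**Theorem 3.** Let $Z$ be i.i.d. with variance $\sigma^2>0$, and let $L(x)=\log\mathbb E\{e^{ixZ_0}\}$. Suppose $\rho=\sum_t|R_Y(t)|<\infty$. Then for all $n\ne0$ and all real $a,b$ with $0<|a|+|b|\le R_Y(0)^{-1/2}$,

$$\sqrt\Delta\ \ge\ \frac{|R_X(n)|}{4\rho}\cdot\frac{|aL'(b)-bL'(a)|}{|a|+|b|}. \tag{3}$$

*Proof:* Set $D(u)=Y((I-K)u)-\mathbb E\{Z(u)\mid Y\}$. Each $D(e_t)$ is the difference between the optimal and the Wiener estimates of $X_t$, so it has mean square $\Delta$. For $u=\sum_tR_Y(t)e_t=S_Y$ we have $(I-K)u=\sigma^2e_0$. Hence

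$$\sigma^2Y_0-\mathbb E\Big\{\sum_tR_Y(t)Z_t\,\Big|\,Y\Big\}$$

has root mean square at most $\rho\sqrt\Delta$.

Let $e^{\psi(x,y)}=\mathbb E\{e^{i(xY_0+yY_n)}\}$. On the rectangle with opposite corners $(0,0)$ and $(a,b)$, we have $|e^\psi|\ge1/2$. Multiply the last display by $ie^{i(xY_0+yY_n)}$, take expectations, and divide by $e^\psi$:

$$\big|\sigma^2\partial_x\psi-R_Y(0)L'(x)-R_X(n)L'(y)\big|\le2\rho\sqrt\Delta .$$

The same argument at time $n$ gives

$$\big|\sigma^2\partial_y\psi-R_Y(0)L'(y)-R_X(n)L'(x)\big|\le2\rho\sqrt\Delta .$$

Integrate the first expression against $dx$ and the second against $dy$ around the boundary of the rectangle. The exact differentials contribute nothing, and what remains is $\pm R_X(n)[aL'(b)-bL'(a)]$. The perimeter is $2(|a|+|b|)$, so (3) follows. ∎

If $aL'(b)=bL'(a)$ for all small $a,b$, then $L$ is quadratic near zero and $Z_0$ is Gaussian. For non-Gaussian noise and any non-white summable autocorrelation, (3) is thus a positive bound that holds for all sources with that autocorrelation.

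**Remark.** Subtractively dithered quantization produces i.i.d. uniform noise. In the scalar problem, uniform noise has a matching source at every integer SNR [3]. Theorem 3 shows that once the source samples are correlated, no source matches it, or comes arbitrarily close to doing so, at any SNR.

## V. Causal Estimation

### A. Memoryless Noise

In this subsection, time runs over $\{0,1,\dots\}$ or over $\mathbb Z$, and stationarity is not assumed. The vectors $X_t,Z_t\in\mathbb R^m$ have zero mean and finite variance. The $Z_t$ are independent of each other and of $X$, with nonsingular covariances $R_t$.

Let $\mathcal Y_t=\sigma(Y_s:s\le t)$. Let $N_t$ be the linear innovation of $Y_t$, with covariance $\Sigma_t\succeq R_t$. We assume that $Y$ lies in the closed linear span of its innovations, which is automatic when time starts at $0$. Define

$$a_{t,s}=\mathbb E\{N_tZ_s^T\}R_s^{-1}.$$

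For $t>s$, the matrix $-a_{t,s}$ is the weight of $Y_s$ in the linear prediction of $Y_t$. We say that the source *has memory* if, for every $s$ and every nonzero $z\in\mathbb R^m$, there is a $t>s$ with $a_{t,s}z\ne0$. This is a condition on second order statistics only.

**Theorem 4.** Suppose the source has memory. Then $\mathbb E\{X_t\mid\mathcal Y_t\}$ equals the best causal linear estimate for all $t$ if and only if $X$ and $Z$ are Gaussian.

The proof rests on the following characterization of the Gaussian law.

**Lemma 5.** Let $\zeta,A,B$ be square integrable random vectors in $\mathbb R^m$, where $\zeta$ has zero mean and is independent of $(A,B)$. Put $U=\zeta+A$ and $V=\zeta+B$. Suppose that

(i) $\mathbb E\{\zeta\mid U\}=CU$ for an invertible matrix $C$, and

(ii) $\mathbb E\{e^{i\tau^TV}\mid U\}$ is nonrandom for all $\tau$ near $0$.

Then $\zeta$ is Gaussian.

*Proof:* See Appendix B. ∎

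*Proof of Theorem 4:* Sufficiency is classical. For necessity, note that $Z_t$ is uncorrelated with the past observations. Its best linear estimate is therefore $C_tN_t$, where $C_t=R_t\Sigma_t^{-1}$. Since $X_t=Y_t-Z_t$, the hypothesis says that

$$\mathbb E\{Z_t\mid\mathcal Y_t\}=C_tN_t. \tag{4}$$

Let $F_t$ be the characteristic function of $Z_t$. For a bounded $\mathcal Y_{t-1}$-measurable $\eta$, put $g(\tau)=\mathbb E\{\eta e^{i\tau^TN_t}\}$. The vector $Z_t$ is independent of $(\eta,N_t-Z_t)$. On any ball about $0$ where $F_t\ne0$, equation (4) therefore gives

$$C_t\nabla g=i\,\mathbb E\{\eta Z_te^{i\tau^TN_t}\}=g\,\frac{\nabla F_t}{F_t}.$$

Solving along rays yields $g(\tau)=g(0)G_t(\tau)$, where $G_t$ does not depend on $\eta$. Thus, on this ball,

$$\mathbb E\{e^{i\tau^TN_t}\mid\mathcal Y_{t-1}\}=G_t(\tau)=\exp\int_0^1\tau^TC_t^{-1}\frac{\nabla F_t(r\tau)}{F_t(r\tau)}\,dr. \tag{5}$$

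Fix $s$. Since the source has memory, there are matrices $b_1,\dots,b_n$ with $\sum_jb_ja_{s+j,s}=I$. Set

$$U=N_s,\qquad V=\sum_{j=1}^nb_jN_{s+j}.$$

Both $U-Z_s$ and $V-Z_s$ lie in the closed linear span of $X$ and the $Z_t$ with $t\ne s$. They are therefore jointly independent of $Z_s$. Condition (i) of Lemma 5 follows from (4). Successive conditioning with (5) gives

$$\mathbb E\{e^{i\tau^TV}\mid\mathcal Y_s\}=\prod_jG_{s+j}(b_j^T\tau)$$

for small $\tau$, which implies condition (ii). Hence $Z_s$ is Gaussian for every $s$.

Now $F_t$ has no zeros, so (5) holds for all $\tau$, with $G_t(\tau)=\exp(-\frac12\tau^T\Sigma_t\tau)$. The innovations are thus independent and Gaussian, and so $Y$ is Gaussian. Dividing the characteristic functions of $Y$ by those of $Z$ shows that $X$ is Gaussian. ∎

**Corollary 3 (causal Wiener filter).** Let $X$ be a scalar stationary source whose spectral density is not a.e. constant, and let $Z$ be i.i.d. with positive variance. The causal Wiener filter is optimal if and only if $X$ and $Z$ are Gaussian.

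*Proof:* The spectrum $S_Y$ is bounded below, so $Y$ is spanned by its innovations. Write $N_t=Y(u)$, so that $Z(u)=\sum_sa_{t,s}Z_s$. The coefficient $a_{t,s}$ depends only on $t-s$. If it vanished for all $t>s$, then $u=e_t$, so $N_t=Y_t$ and $Y$ would be white. Hence the source has memory. ∎

**Corollary 4 (Kalman filter).** Consider the system

$$\Theta_{t+1}=\Phi\Theta_t+W_t,\qquad Y_t=\Gamma\Theta_t+Z_t,\qquad t\ge0.$$

Let $\Theta_0$ and all $W_t,Z_t$ be independent, with zero mean and finite variance, and let $\Theta_0$ and the $Z_t$ have nonsingular covariances. Suppose that $\Phi$ is invertible, $\Gamma$ has full row rank, and $(\Phi,\Gamma)$ is observable. The Kalman filter computes $\mathbb E\{\Theta_t\mid\mathcal Y_t\}$ for all $t$ if and only if $\Theta_0$ and all $W_t,Z_t$ are Gaussian.

*Proof:* Only necessity needs proof. Put $X_t=\Gamma\Theta_t$. The innovations representation [15] is $Y=\Lambda N$, where $\Lambda$ is block lower triangular with identity diagonal blocks and

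$$\Lambda_{t,s}=\Gamma\Phi^{t-s}\Pi_s\Gamma^T\Sigma_s^{-1},\qquad t>s.$$

Here $\Pi_s$ is the state prediction error covariance, which is nonsingular by the Riccati recursion. The $a_{t,s}$ are the blocks of $\Lambda^{-1}$.

Suppose $a_{t,s}z=0$ for all $t>s$. Then the sequence equal to $z$ at time $s$ and to zero elsewhere is fixed by $\Lambda^{-1}$, and hence by $\Lambda$. So $\Lambda_{t,s}z=0$ for all $t>s$. Observability gives $\Phi\Pi_s\Gamma^T\Sigma_s^{-1}z=0$, and thus $z=0$. The source has memory, and Theorem 4 shows that $X$ and $Z$ are Gaussian.

By observability, every linear functional of $W_t$ or of $\Theta_0$ is an independent summand of some finite linear combination of the coordinates of $X$. By Cramér's theorem [16], an independent summand of a Gaussian variable is Gaussian. ∎

### B. Colored Noise

Theorem 1 has no causal counterpart for general noise.

**Example 2.** Let $\xi_t,\zeta_t$ be mutually independent with one common distribution, arbitrary except for zero mean and finite variance. For $0<|r|<1$, consider the stationary processes

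$$X_t=rX_{t-1}+\xi_t,\qquad Z_t=-rZ_{t-1}+\zeta_t.$$

Then

$$X_t-\tfrac12(Y_t+rY_{t-1})=\tfrac12(\xi_t-\zeta_t).$$

The observations up to time $t$ are unchanged when $\xi_t$ and $\zeta_t$ are interchanged. Hence $\mathbb E\{X_t\mid\mathcal Y_t\}=\frac12(Y_t+rY_{t-1})$ for every driving distribution. By Corollary 2, the noncausal optimal estimator of the same pair is nonlinear unless that distribution is Gaussian.

We now find all such exceptions among minimum phase linear processes. Let

$$X_t=\sum_{j\ge0}a_j\xi_{t-j},\qquad Z_t=\sum_{j\ge0}b_j\zeta_{t-j},$$

where $\xi,\zeta$ are independent i.i.d. sequences with zero mean and finite positive variances. Write $\gamma_0=\mathbb E\{\xi_0^2\}/\mathbb E\{\zeta_0^2\}$. Assume that the coefficients are absolutely summable, that $a_0=b_0=1$, and that $a(z)=\sum a_jz^j$ and $b(z)=\sum b_jz^j$ have no zeros in $|z|\le1$.

Let $d\le\infty$ be the first index at which $a_j\ne b_j$. Let $q(z)=\sum_{j<d}a_jz^j$ be the common initial segment of $a$ and $b$.

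**Theorem 5.** Suppose that neither $F_\xi$ nor $F_\zeta$ vanishes on an interval, and that $\xi_0,\zeta_0$ are not both Gaussian. The causal Wiener filter is optimal if and only if

$$\mathbb E\{\xi_0-\gamma_0\zeta_0\mid\xi_0+\zeta_0\}=0\qquad\text{and}\qquad\frac{1+\gamma_0}{q(z)}=\frac1{a(z)}+\frac{\gamma_0}{b(z)}. \tag{6}$$

*Proof:* See Appendix C. ∎

The first condition is the scalar matching condition for the driving variables. The second always holds when $a=b$. Example 2 satisfies it with $q=1$ and $\gamma_0=1$.

## VI. Extension to Vector Processes and Random Fields

Let $X,Z$ be independent, zero mean, strictly stationary $\mathbb R^m$-valued processes of finite variance, with spectral density matrices that are positive definite a.e. The role of the SNR is taken by the eigenvalues of $S_XS_Z^{-1}$.

**Theorem 6.** Suppose that $X$ or $Z$ is regular, and that for each $c>0$,

$$\det\big(S_X(\omega)-cS_Z(\omega)\big)\ne0\quad\text{for almost every }\omega. \tag{7}$$

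Then the Wiener filter is optimal if and only if $X$ and $Z$ are Gaussian. The same holds for fields indexed by $\mathbb Z^d$, if one of the two is a translation-invariant function of an i.i.d. field.

*Proof:* Let $H$ consist of $\mathbb C^m$-valued filters, with norm $\|u\|^2=\mathbb E\{Y(u)^2\}$. Then $K$ is multiplication by $S_Y^{-1}S_X$. By (7) it has no eigenvalue as an operator on $H$, so we may take $H_*=H$. Lemmas 1–3 and the proof of Theorem 1(a) use only this Hilbert space structure. It remains to establish (2).

Choose measurable eigenvalues $k_l(\omega)$ and a measurable eigenbasis $b_l(\omega)$ of $S_Y^{-1}S_X$, with $k_l$ even and $b_l(-\omega)=\overline{b_l(\omega)}$. The bounded filters $v=\phi b_l$ with $\phi$ scalar span a dense subspace of $H$. For these, $P_Jv=1_{\{k_l\in J\}}v$, and each level set of $k_l$ is null by (7). Case (A) of Appendix A now applies, with each coordinate of $Z$ approximated separately.

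For a field, approximate $Z_0$ instead by a bounded centered function of finitely many of the i.i.d. variables. The index set splits into finitely many cosets, on each of which the translates of this function are independent. This gives the bound (8) of Appendix A, and the rest of the argument is unchanged. ∎

## VII. Conclusion

Matching non-Gaussian pairs exist for all covariance matrices in finite dimensions, but they exist for regular stationary processes with positive spectra only when the SNR has a flat band. Without such a band, optimality of the Wiener filter characterizes Gaussian source and noise. For causal estimation in memoryless noise, memory in the source is enough for the same conclusion, which gives a converse for the Kalman filter. In colored noise, causal estimation admits an explicit family of exceptions.

We have not treated distortion measures other than MSE, flat bands on which the characteristic functionals have zeros, or causal estimation in colored noise beyond minimum phase linear processes.

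## Appendix A: Proof of Lemma 4

The set of $v\in H_*$ that satisfy (2) is a linear subspace. It is closed, because

$$\mathbb E\Big\{\max_jZ(P_{n,j}v)^2\Big\}\le\sum_j\|P_{n,j}v\|^2=\|v\|^2 .$$

It therefore suffices to prove (2) on a set with dense span. Let $T$ denote the time shift.

*Case (A).* Let $Z$ be a function of $W$ as in the definition of regularity, and let $\mathcal F_l=\sigma(W_s:s\le l)$. Since the tail field is trivial,

$$Z_0=\sum_{l\in\mathbb Z}\big(\mathbb E\{Z_0\mid\mathcal F_l\}-\mathbb E\{Z_0\mid\mathcal F_{l-1}\}\big)$$

in mean square. Fix $\epsilon>0$. Keep finitely many terms, truncate each, and subtract its conditional mean given $\mathcal F_{l-1}$. This produces a finite sum $Z_0'$ of bounded martingale differences with $\mathbb E\{(Z_0-Z_0')^2\}\le\epsilon$.

Put $Z'_t=Z_0'\circ T^t$ and $Z''=Z-Z'$. Burkholder's inequality, applied to each of the finitely many martingale difference sequences, gives a constant $C_\epsilon$ such that

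$$\mathbb E\Big\{\Big(\sum_tu_tZ_t'\Big)^4\Big\}\le C_\epsilon\Big(\sum_tu_t^2\Big)^2\qquad\text{for all }(u_t)\in\ell^2. \tag{8}$$

In particular $Z'$ has a spectral density, and hence so does $Z''$.

Let $v\in H_*$ satisfy $|v|\le1$. Write $P_{n,j}v=1_{\Omega_{n,j}}v$, where the sets $\Omega_{n,j}\subset\Omega_*$ are disjoint for fixed $n$. Let $|\Omega_{n,j}|$ denote normalized Lebesgue measure. The level sets of $k$ in $\Omega_*$ are null, so $\max_j|\Omega_{n,j}|\to0$. By (8) and Parseval's identity,

$$\sum_j\mathbb E\{Z'(P_{n,j}v)^4\}\le C_\epsilon\sum_j|\Omega_{n,j}|^2\to0 .$$

Since the frequency sets are disjoint,

$$\sum_j\mathbb E\{Z''(P_{n,j}v)^2\}\le\mathbb E\{(Z''_0)^2\}\le\epsilon .$$

Markov's inequality gives, for every $\delta>0$,

$$\limsup_n\,\mathbb P\Big\{\max_j|Z(P_{n,j}v)|>2\delta\Big\}\le\epsilon/\delta^2 .$$

Letting $\epsilon\to0$ proves (2) for bounded $v$, and these are dense.

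*Case (B).* By the Lusin–Novikov theorem [17, Thm. 18.10], the domain of a countable-to-one Borel function is a countable union of Borel sets on which the function is injective. Combining this with Lusin's theorem, $\Omega_*\cap(0,\pi)$ is, up to a null set, a countable union of compact sets $\Omega$ on which $k$ is continuous and injective. It suffices to treat $v$ supported on $\Omega\cup(-\Omega)$ for one such $\Omega$.

Extend $Z(\cdot)$ complex linearly, and define

$$M(\lambda)=Z\big(v\,1_{\Omega\cap\{k\le\lambda\}}\big),\qquad0\le\lambda\le1 .$$

Let $M_{n,j}$ be its increments over the dyadic intervals of length $2^{-n}$. With $\tilde v(\omega)=i\,\mathrm{sgn}(\omega)v(\omega)\in H_*$, we have

$$2M_{n,j}=Z(P_{n,j}v)-iZ(P_{n,j}\tilde v).$$

By Lemma 3, $M$ has independent increments. It is also centered and mean square continuous.

We use the Lévy–Itô decomposition of such a process [14]. It has a version that is right continuous with left limits, and its jumps form a Poisson process with some intensity $\nu$ on $\mathbb C\setminus\{0\}$. Moreover, $Q_n=\sum_j|M_{n,j}|^2$ converges in probability to a variable $Q$, equal to a constant $q_0$ plus the sum of the squared moduli of the jumps.

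The inverse of $k|_\Omega$ is uniformly continuous. So the largest diameter $\delta_n$ of the sets $\Omega\cap\Omega_{n,j}$ tends to zero. Pick a point $\omega_j$ in each nonempty one. Since $Z(u)\circ T=Z(e^{i\omega}u)$,

$$\mathbb E\{|M_{n,j}\circ T-e^{i\omega_j}M_{n,j}|^2\}\le\delta_n^2\,\mathbb E\{|M_{n,j}|^2\}.$$

By the Cauchy–Schwarz inequality,

$$\mathbb E\{|Q_n\circ T-Q_n|\}\le2\delta_n\,\mathbb E\{|M(1)|^2\}\to0 .$$

Thus $Q\circ T=Q$, and ergodicity makes $Q$ constant. Consequently

$$-\log\mathbb E\{e^{-sQ}\}=sq_0+\int\big(1-e^{-s|z|^2}\big)\,\nu(dz)$$

is linear in $s>0$. The integral is strictly concave in $s$ unless $\nu=0$. Hence $M$ has no jumps, its paths are uniformly continuous, and $\max_j|M_{n,j}|\to0$ almost surely. This implies (2). ∎

## Appendix B: Proof of Lemma 5

Multiply the identity in (ii) by a bounded function of $U$, take expectations, and differentiate twice at $\tau=0$. This shows that

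$$\mathbb E\{|V|^2\mid U\}=\kappa^2$$

is constant. Let $M_U(\theta)=\mathbb E\{e^{\theta^TU}\}=M_\zeta(\theta)M_A(\theta)$. Let $\mathcal D\subset\mathbb R^m$ be the convex set on which $M_U$ is finite. It contains $0$, and $M_\zeta$ is finite on it.

For $\theta\in\mathcal D$, let $\mathbb P_\theta$ have density proportional to $e^{\theta^TU}$. Under $\mathbb P_\theta$, the vector $\zeta$ is still independent of $(A,B)$, and conditional distributions given $U$ are unchanged.

*Step 1: $\mathcal D$ is open.* Fix $\theta\in\mathcal D$. Choose $\ell>0$ such that

$$\mathbb P_\theta\{|\zeta|\le\ell\}\ge\tfrac12,\qquad\mathbb P_\theta\{|A|\le\ell,\ |B|\le\ell\}\ge\tfrac12 .$$

For $0\le r\le1$ and $n\in\mathbb N$, put $w(x)=e^{r\min(|x|,n)}$ and $\mu(r)=\mathbb E_\theta\{w(U)\}$. The weight satisfies

$$w(x+y)\le w(x)w(y),\qquad w(x)\le e^{|y|}w(x+y).$$

Restricting to the two events above and using independence, we obtain

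$$\mathbb E_\theta\{w(A)\}\le2e^\ell\mu,$$

$$\mathbb E_\theta\{|\zeta|w(\zeta)\}\le2e^\ell\,\mathbb E_\theta\{(|V|+\ell)w(U)\}\le2e^\ell(\kappa+\ell)\mu .$$

By (i), $|U|\le\|C^{-1}\|\,\mathbb E\{|\zeta|\mid U\}$. Therefore

$$\mu'(r)\le\mathbb E_\theta\{|U|w(U)\}\le\|C^{-1}\|\,\mathbb E_\theta\{|\zeta|w(\zeta)\}\,\mathbb E_\theta\{w(A)\}\le c\,\mu(r)^2,$$

where $c=4\|C^{-1}\|e^{2\ell}(\kappa+\ell)$ does not depend on $n$. Since $\mu(0)=1$, it follows that $1/\mu(r)\ge1-cr$. Letting $n\to\infty$ shows that $\mathbb E_\theta\{e^{r|U|}\}<\infty$ for small $r>0$. So $\theta$ is an interior point of $\mathcal D$.

*Step 2: $\mathcal D=\mathbb R^m$.* For $\theta\in\mathcal D$, independence of $\zeta$ and $B$ gives

$$\nabla^2\log M_\zeta(\theta)=\mathrm{Cov}_\theta(\zeta)\preceq\mathrm{Cov}_\theta(V)\preceq\kappa^2I .$$

Since $\zeta$ has zero mean,

$$|\nabla\log M_\zeta(\theta)|\le\kappa^2|\theta|,\qquad\log M_\zeta(\theta)\le\tfrac12\kappa^2|\theta|^2. \tag{9}$$

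By (i), $\nabla\log M_U=C^{-1}\nabla\log M_\zeta$. So $M_U$ is bounded on bounded subsets of $\mathcal D$, and Fatou's lemma shows that $\mathcal D$ is closed. Being also open and nonempty, $\mathcal D$ is all of $\mathbb R^m$. Thus $M_U$ and $M_\zeta$ extend to entire functions on $\mathbb C^m$.

*Step 3: $M_\zeta$ has no zeros.* Let $z\in\mathbb C^m$, and let $\tau$ be real and small. Compute $\mathbb E\{e^{(z-i\tau)^TU+i\tau^TV}\}$ once by (ii) and once by independence:

$$M_U(z-i\tau)\,\mathbb E\{e^{i\tau^TV}\}=M_\zeta(z)\,\mathbb E\{e^{(z-i\tau)^TA+i\tau^TB}\}.$$

If $M_\zeta(z)=0$, then $M_U(z-i\tau)=0$ for all small real $\tau$. This forces the entire function $M_U$ to vanish identically, which is impossible.

For each real $\theta$, the function $s\mapsto M_\zeta(s\theta)$ is now entire and free of zeros, and by (9) it has order at most two. By Hadamard's factorization theorem, it is the exponential of a polynomial of degree at most two. Hence every $\theta^T\zeta$ is Gaussian. ∎

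## Appendix C: Proof of Theorem 5

We identify square summable sequences with power series. By Wiener's lemma, $1/a$ and $1/b$ have absolutely summable coefficients. The causal linear estimates of $X_0$ are the sums $\sum_{j\ge0}h_jY_{-j}$ with $h\in\ell^2$. The corresponding error is

$$\varepsilon=\sum_j\alpha_j\xi_{-j}-\sum_j\beta_j\zeta_{-j},\qquad\alpha=(1-h)a,\quad\beta=hb .$$

*Sufficiency.* Take $h=\gamma_0q/((1+\gamma_0)b)$. By (6), $1-h=q/((1+\gamma_0)a)$. Hence

$$\varepsilon=\frac1{1+\gamma_0}\sum_{j<d}a_j(\xi_{-j}-\gamma_0\zeta_{-j}). \tag{10}$$

For $j<d$, the observations up to time $0$ depend on $(\xi_{-j},\zeta_{-j})$ only through their sum, because $a$ and $b$ agree below index $d$. By the first condition in (6), every term of (10) has zero conditional mean given $\mathcal Y_0$. So the estimate is optimal.

*Necessity.* Condition (6) is symmetric under interchanging source and noise, so we may assume that $\zeta_0$ is not Gaussian. Let $L_\xi,L_\zeta$ be the logarithms of the characteristic functions near $0$. Then $L_\zeta''$ is not constant on any neighborhood of $0$.

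Put $c=b/a$. Then $c_0=1$ and $c_j=0$ for $0<j<d$, and $c_d\ne0$ if $d<\infty$. For $w\in\ell^2$, the causal filter $w/a$ has output

$$O_w=\sum_jw_j\xi_{-j}+\sum_j(cw)_j\zeta_{-j}.$$

Optimality implies $\mathbb E\{\varepsilon e^{iO_w}\}=0$. For $w$ of small norm, this reads

$$\sum_j\alpha_jL_\xi'(w_j)=\sum_j\beta_jL_\zeta'((cw)_j).$$

Near $0$, the second derivatives of $L_\xi,L_\zeta$ are bounded and the first derivatives are $O(|x|)$. The series therefore converge and can be differentiated termwise. Differentiating in $w_s$ gives

$$\alpha_sL_\xi''(w_s)=\sum_{j\ge s}\beta_jc_{j-s}L_\zeta''((cw)_j). \tag{11}$$

Suppose $d<\infty$. Take $w=xz^{s+d}/c$ with $x$ real and small, so that $w_s=0$ and $cw=xz^{s+d}$. Subtracting the case $x=0$ from (11) leaves

$$\beta_{s+d}\,c_d\,\big[L_\zeta''(x)-L_\zeta''(0)\big]=0 .$$

Hence $\beta_j=0$ for all $j\ge d$.

Whether $d$ is finite or not, only the term $j=s$ now remains in (11). Setting $w=0$ gives $\beta=\gamma_0\alpha$. Since $\alpha/a+\beta/b=1$,

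$$\alpha\Big(\frac1a+\frac{\gamma_0}b\Big)=1 .$$

Comparing coefficients below index $d$, and recalling that $\alpha$ has no others, we find $(1+\gamma_0)\alpha=q$. This proves the second condition in (6), and shows that the error has the form (10).

Finally, take $w$ to be the constant series $x$, for any real $x$. Then $O_w=x(\xi_0+\zeta_0)+x\sum_{j\ge d}c_j\zeta_{-j}$, and (10) gives

$$\mathbb E\{(\xi_0-\gamma_0\zeta_0)e^{ix(\xi_0+\zeta_0)}\}\prod_{j\ge d}F_\zeta(c_jx)=0 .$$

On a bounded interval the product converges absolutely, and only finitely many of its factors can vanish. Its zero set is therefore nowhere dense. By continuity, the expectation vanishes for every $x$, which is the first condition in (6). ∎
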